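# Two-Sided Error Estimates and Saturation for Multivariate Perturbed Neural Network Operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anastassiou bounded the error of the multivariate perturbed normalized neural network operators of Stancu, Kantorovich and quadrature type from above, at speed $n^{-(1-\alpha)}$. We determine this error up to constant factors. For every bounded, nonnegative, compactly supported activation function with a positive lower bound on some cube, we prove a refined Jackson inequality and a matching strong converse inequality. No regularity or symmetry of the activation function is needed. For truncated sigmoid and bell-shaped activations the equivalence holds at each single index $n$, with an explicit modulus that is independent of the perturbation. We obtain the saturation orders and classes. For centered truncated activations the saturation order is $n^{-\min(1,\,2-2\alpha)}$.

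**2020 AMS Mathematics Subject Classification:** 41A17, 41A25, 41A27, 41A36, 41A40.

**Keywords and Phrases:** neural network operator, perturbed samples, strong converse inequality, modulus of smoothness, saturation.

## 1 Introduction

A feed-forward network with one hidden layer computes a linear combination of shifted and rescaled copies of an activation function. The density of such combinations goes back to Cybenko [11] and Funahashi [13]. Cardaliaguet and Euvrard [9] gave an explicit construction, in which the coefficients are samples on a grid of mesh $1/n$ and each neuron has width $h=n^{\alpha-1}$, $0<\alpha<1$. Anastassiou made their result quantitative in [3] and normalized the operators in [4].

In [5] he replaced the samples by perturbed functionals of Stancu, Kantorovich and quadrature type. Theorems 3, 5 and 7 there bound the error by $\omega_1(f,Ch)$. Theorems 10, 14 and 18 treat smooth functions, but their speed remains $h$ wherever $\nabla f\ne0$. Voronovskaya type expansions followed in [6]. To our knowledge, no converse inequality or saturation class has been found for these operators.

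Strong converse inequalities were systematized by Ditzian and Ivanov [12]. The results closest to ours concern sampling series. They include the two-term converse inequality of Acar and Draganov [1], the two-sided estimates of Kolomoitsev and Skopina [17] and of Kolomoitsev [16], and the inverse theorem of Costarelli and Vinti [10]. In those works the kernel and the grid have the same scale, and smoothness or moment conditions are imposed. The operators of [5] have two scales. They need not reproduce linear functions, and their values may be discontinuous functions.

Let $L_n$ be any of the three operators. Theorem 7 gives a direct estimate that contains those of [5] up to constants, together with its converse. Theorem 9 treats truncated activations. For continuous $f$ supported in a fixed box it gives

$$\|L_nf-f\|\asymp\omega_3(f,h)+\|\mathcal A_hf\|+\omega_1(f,1/n),$$

uniformly in $f$ and in large $n$. Here $\mathcal A_h$ is a second order difference operator built from the first two moments of the activation function. Both theorems have local versions for arbitrary continuous $f$, and Corollaries 8 and 10 deduce inverse and saturation theorems from them. Theorem 11 gives a single-index estimate for hat functions and smooth activations, and Proposition 12 shows why the hypotheses are needed. Unlike those of [5], our constants are not computed.

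Several tools are borrowed. Iterates have long been used to prove lower estimates [12], [15], and iterates of other neural network operators are studied as Markov chains in [2]. Lemma 3 adapts two probabilistic devices to random affine maps: splitting off a smooth component, as in [7], and dividing a sum into independent blocks, as in [18]. Lemma 4 uses the Strang–Fix property of B-splines [19]. Lemma 5 follows the oscillation decay argument of elliptic regularity theory.

## 2 Basics

We write $|x|$ for the maximum norm on $\mathbb R^d$, and $|\beta|=\beta_1+\dots+\beta_d$ for a multi-index. Fix $0<\alpha<1$ and put

$$h=h_n=n^{\alpha-1},\qquad m=n^\alpha,\qquad\text{so that }h/m=1/n.$$

The activation function $b:\mathbb R^d\to[0,\infty)$ vanishes outside $B=\prod_{j=1}^d[-T_j,T_j]$, and $T^*=\max_jT_j$. We use three conditions.

**(A)** $b$ is bounded, and $b\ge c_0>0$ on some cube $Q_0$.

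**(L)** The restriction of $b$ to $B$ is Lipschitz, and $\int b=1$.

**(S)** Condition (L) holds, and the vectors $v_F=\int_Ft\,b(t)\,dt$ span $\mathbb R^d$ when $F$ runs through $B$ and its $2d$ facets.

On a facet, $dt$ is surface measure (a unit mass if $d=1$). We write $v=v_B$. Clearly (L) implies (A). The normalization of $\int b$ does not affect the operators.

**Example 1** *Let $b$ be a normalized product of functions that are positive and Lipschitz on $[-T_j,T_j]$. The centers of mass of $b$ on two opposite facets differ by $2T_je_j$, so (S) holds. This covers the characteristic, truncated logistic and truncated Gompertz functions of [5], and truncated Gaussians. Products of hat functions satisfy (L). Thus every nonnegative example in [5] satisfies (A).*

Set

$$t_k=t_k(x)=\frac{nx-k}{m},\qquad V(x)=\sum_{k\in\mathbb Z^d}b(t_k),\qquad \pi_k(x)=\frac{b(t_k)}{V(x)}.$$

Under (A) we have $V(x)\asymp m^d$ for large $n$. The operators are

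$$L_nf(x)=\sum_{k\in\mathbb Z^d}\pi_k(x)\,(Uf)(k/n),\tag{1}$$

where $(Uf)(y)=(U_nf)(y)$ is one of

$$\sum_iw_if\Big(\frac{ny+\mu_i}{n+\nu_i}\Big),\qquad \sum_iw_i\int_{[0,1]^d}f\Big(\frac{ny+\lambda_i+\xi}{n+\rho_i}\Big)d\xi,\qquad \sum_iw_if\Big(y+\frac i{nr}\Big).$$

Here $r\in\mathbb N^d$, $1\le i_j\le r_j$, $w_i\ge0$, $\sum w_i=1$, $\mu_i,\nu_i\in\mathbb R^d_+$ and $\lambda_i,\rho_i\ge0$. Operations are coordinatewise. These are the operators $H_n^*$, $K_n^*$ and $M_n^*$ of [5]. The restriction $|k|\le n^2$ made there has no effect once $n\ge T^*+|x|$.

In each case $Uf(y)=\mathbb Ef(\Phi(y))$ for a random affine map $\Phi$ with

$$|\Phi(y)-\Phi(y')|\le|y-y'|,\qquad |\Phi(y)-y|\le C(1+|y|)/n.\tag{2}$$

We use nothing else about the perturbation.

Let $\|f\|_G=\sup_G|f|$ and

$$\omega_s(f,\delta)_G=\sup\{|\Delta_u^sf(x)|:\ |u|\le\delta,\ x\in G,\ x+su\in G\}.$$

We omit the subscript when $G=\mathbb R^d$. We use $\omega_s(f,a\delta)_G\le\lceil a\rceil^s\omega_s(f,\delta)_G$ freely. Unless stated otherwise, each result holds in both of the following settings.

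* **Local setting.** The sets $G\Subset G'$ are compact boxes, meaning $G\subset\operatorname{int}G'$. The function $f$ is continuous on $\mathbb R^d$, and $R_n=h^{s/2}\|f\|_{G'}$.
* **Global setting.** Here $G=G'=\mathbb R^d$. The function $f$ is continuous and vanishes outside a fixed box $K$, and $R_n=0$.

Constants may depend on $d,s,\alpha,b$, the perturbation parameters and the boxes, but never on $f$, $n$ or $x$. All statements are for $n$ beyond a threshold with the same dependence.

In proofs, $G\Subset G_1\Subset G_2\Subset\dots\Subset G'$ are intermediate boxes, all equal to $\mathbb R^d$ in the global setting. In that setting (2) shows that $Uf$ and $L_nf$ vanish outside a fixed box, so pointwise estimates need only be checked for bounded $x$.

Put $\Delta_h^\beta=\Delta_{he_1}^{\beta_1}\cdots\Delta_{he_d}^{\beta_d}$ and $\binom u\beta=\prod_j\binom{u_j}{\beta_j}$. For fixed $s$ define

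$$\mathcal D_nf(x)=\sum_{0<|\beta|<s}c_{n,\beta}(x)\,\Delta_h^\beta f(x),\qquad c_{n,\beta}(x)=L_n\Big[\binom{(\cdot-x)/h}{\beta}\Big](x),$$

and, under (L),

$$\mathcal A_hf(x)=\sum_{0<|\beta|<s}\Big(\int\binom{-t}{\beta}b(t)\,dt\Big)\Delta_h^\beta f(x).$$

Our two moduli are

$$\Omega_n(f)_G=\omega_s(f,h)_G+\|\mathcal D_nf\|_G,$$

$$\Omega_n^*(f)_G=\omega_s(f,h)_G+\|\mathcal A_hf\|_G+\omega_1(f,1/n)_G.$$

For $s=3$ only first and second moments enter them.

**Remark 2** Let $Q$ be a cube of side at most $\kappa\delta$. By Whitney's theorem [8], for $f\in C(Q)$ there is a polynomial $p$ of total degree less than $s$ with

$$\|f-p\|_Q\le C(d,s,\kappa)\,\omega_s(f,\delta)_Q.\tag{3}$$

Hence, if a signed measure $\zeta$ on $Q$ annihilates all such polynomials, then

$$\Big|\int f\,d\zeta\Big|\le C\|\zeta\|\,\omega_s(f,\delta)_Q.\tag{4}$$

These polynomials satisfy Newton's formula $p(z+\delta u)=\sum_{|\beta|<s}\binom u\beta\Delta_\delta^\beta p(z)$. So if $Q$ contains the points $z+\delta\beta$, $|\beta|<s$, then

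$$\|f\|_Q\le C\max_{|\beta|<s}|f(z+\delta\beta)|+C\omega_s(f,\delta)_Q.\tag{5}$$

We first prove a converse inequality for averaging operators that have a smooth component.

**Lemma 3** *Fix $0<\epsilon\le1$, $\kappa>0$ and a probability density $\phi=\psi^2$ with $\psi\in C_c^\infty(\mathbb R^d)$. Let $Y$ be independent of $\Phi$, with $|Y|\le\kappa$. Assume that the law of $Y$ dominates $\epsilon\,\phi*\zeta$ for some probability measure $\zeta$. Put $Pf(x)=\mathbb Ef(\Phi(x-hY))$. Then for bounded Borel $g$ and integers $q\ge1$, $j\ge0$,*

$$\omega_q(P^jg,h)\le C(q,\phi,\epsilon)\,(1+j)^{-q/2}\|g\|.\tag{6}$$

*For $s\ge3$ it follows, with $C$ depending also on $\phi,\epsilon,\kappa$, that*

$$\omega_s(f,h)_G\le C\|Pf-f\|_{G'}+CR_n.\tag{7}$$

**Proof.** We have $P^jg(x)=\mathbb Eg(Z_j)$, where $Z_0=x$ and $Z_l=\Phi_l(Z_{l-1}-hY_l)$, with independent copies $\Phi_l,Y_l$.

Mark each step independently with probability $\epsilon$. At a marked step take $Y_l=X_l+Y_l'$, where $X_l$ and $Y_l'$ are independent with laws $\phi$ and $\zeta$. At the other steps draw $Y_l$ from the normalized remainder of its law. Condition on everything except the $X_l$. Let $\Gamma(x)$ be the conditional expectation of $g(Z_j)$, and let $N$ be the number of marked steps.

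Let $D_l$ be the linear part of $\Phi_l$. For $|u|\le1$ put $u_l=D_{l-1}\cdots D_1u$, so that $|u_l|\le1$ by (2). The point $Z_j$ is an affine function of $x$ and the $X_l$. Adding $\tau hu$ to $x$ has the same effect on it as subtracting $\tau u_l$ from any one $X_l$.

Suppose $N\ge q$, and choose disjoint sets $S_1,\dots,S_q$ of $\ell=\lfloor N/q\rfloor$ marked steps each. A change of variables gives

$$\Gamma\big(x+(\tau_1+\dots+\tau_q)hu\big)=\int g(Z_j)\prod_{i=1}^q\Big[\prod_{l\in S_i}\phi\Big(X_l+\frac{\tau_iu_l}{\ell}\Big)\Big]\prod_{\text{other marked }l}\phi(X_l)\,dX,$$

where $Z_j$ starts from $x$. The derivative of the $i$-th bracket in $\tau_i$ has $L^1$ norm

$$\mathbb E\Big|\frac1\ell\sum_{l\in S_i}\frac{u_l\cdot\nabla\phi(X_l)}{\phi(X_l)}\Big|\le C\ell^{-1/2}.$$

Indeed, the summands are independent, have mean zero, and have variance at most $4\int(u_l\cdot\nabla\psi)^2$.

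The brackets involve disjoint sets of variables. Integrating $\partial_{\tau_1}\cdots\partial_{\tau_q}$ over $[0,1]^q$ therefore gives

$$|\Delta_{hu}^q\Gamma(x)|\le C(1+N)^{-q/2}\|g\|.$$

This bound is trivial for $N<q$. Since $\mathbb P(N\le\epsilon j/2)\le e^{-\epsilon^2j/2}$ by Hoeffding's inequality, (6) follows.

To prove (7), use

$$f=\sum_{j<J}P^j(f-Pf)+P^Jf\tag{8}$$

and $\sum_j(1+j)^{-s/2}<\infty$. In the global setting let $J\to\infty$. In the local setting a step from a point of $G'$ has length at most $Ch$. So for $J=\lfloor c/h\rfloor$ with $c$ small, a chain started in $G$ stays in $G'$ up to time $J$. On $G$ we may then replace $f-Pf$ and $f$ on the right of (8) by their products with $\mathbf 1_{G'}$. The last term contributes at most $CJ^{-s/2}\|f\|_{G'}\le CR_n$. ■

Next we compare $L_n$ with an operator of this kind.

**Lemma 4** *Assume (A) and $s\ge3$. There is an operator $P$ as in Lemma 3, with $\phi,\epsilon,\kappa$ independent of $n$, such that*

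$$\|Pf-f\|_G\le C\|L_nf-f\|_{G'}+C\omega_s(f,1/n)_{G'}.\tag{9}$$

*Consequently,*

$$\omega_s(f,h)_G\le C\|L_nf-f\|_{G'}+C\omega_s(f,1/n)_{G'}+CR_n.\tag{10}$$

**Proof.** Since $\Phi$ is affine, (2) gives $\omega_s(Uf,1/n)_{G_2}\le\omega_s(f,1/n)_{G'}$. Put

$$a_k=\frac{b(k/m)}{V(0)},\qquad P_0f(x)=\sum_ka_k\,Uf(x-k/n).$$

Then $P_0f=L_nf$ on $n^{-1}\mathbb Z^d$, and $\omega_s(P_0f-f,1/n)_{G_1}\le2\omega_s(f,1/n)_{G'}$. Applying (5) to $P_0f-f$ with $\delta=1/n$ and $z\in n^{-1}\mathbb Z^d$ proves (9) with $P_0$ in place of $P$.

We now give $P_0$ a smooth component without changing its moments of order less than $s$. Let $\Psi$ be the $s$-fold convolution of the indicator of $[-\frac12,\frac12]^d$. Its Fourier transform vanishes to order $s$ on $2\pi\mathbb Z^d\setminus\{0\}$. By Poisson summation,

$$\sum_k\Psi(k-z)p(k)=\int\Psi(y-z)p(y)\,dy\qquad(z\in\mathbb R^d,\ \deg p<s).\tag{11}$$

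Choose $\phi$ supported in the interior of $Q_0$, and put $a_k'=\int\phi(t)\Psi(k-mt)\,dt$. Then $\sum a_k'=1$ and $0\le a_k'\le\|\phi\|m^{-d}$. Also $a_k'=0$ unless $k/m\in Q_0$. Hence $a_k\ge\epsilon a_k'$ for a fixed $\epsilon>0$. Let $Y$ have the law

$$\sum_k(a_k-\epsilon a_k')\,\delta_{k/m}+\epsilon\,\phi*\big(m^d\Psi(m\,\cdot)\big).$$

For the corresponding operator $P$, the difference $P_0f(x)-Pf(x)$ equals

$$\epsilon\int\phi(t)\Big[\sum_k\Psi(k-mt)\,Uf\Big(x-\frac kn\Big)-\int\Psi(y-mt)\,Uf\Big(x-\frac yn\Big)dy\Big]dt.$$

By (11) and (4), the bracket is at most $C\omega_s(Uf,1/n)_{G_2}$ in absolute value. This proves (9). Combining (7) for $(G,G_1)$ with (9) for $(G_1,G')$ gives (10). ■

**Lemma 5** *Assume (A), and put $\bar E=\sup_{l\ge n}\|L_lf-f\|_{G'}$. There is $\gamma>0$, depending only on $b$, such that*

$$\omega_1(f,\delta)_G\le C\bar E+C(\delta/h)^\gamma\|f\|_{G'},\qquad 0<\delta\le h.$$

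**Proof.** Let $\eta$ be a quarter of the side of $Q_0$, and put $\kappa=2T^*+\eta+1$. Consider $L_l$ at points $x,x'$ with $|x-x'|\le\eta h_l$. For at least $c\,l^{\alpha d}$ indices $k$, both $t_k(x)$ and $t_k(x')$ lie in $Q_0$. Thus

$$\sum_k\min(\pi_k(x),\pi_k(x'))\ge1-\vartheta,$$

with $\vartheta\in(0,1)$ depending only on $b$.

The nodes that carry weight at $x$ or $x'$ are within $\kappa h_l$ of each other. Cancelling the common mass and using (2), we obtain

$$\omega_1(f,\eta h_l)_H\le2\bar E+\vartheta\,\omega_1(f,\kappa h_l)_{H^{\kappa h_l}},\qquad l\ge n.$$

Here $H\subset G_1$ is a box (or $H=\mathbb R^d$), and $H^\delta$ is its closed $\delta$-neighborhood.

For $0<\delta\le h$ choose $l\ge n$ with $\delta/2\le\kappa h_l\le\delta$. With $\tau=\eta/(2\kappa)<1/2$ this gives

$$\omega_1(f,\tau\delta)_H\le2\bar E+\vartheta\,\omega_1(f,\delta)_{H^\delta}.$$

Apply this successively with $\delta=\tau^{j-1}h,\dots,\tau h,h$. The total enlargement of $G$ is at most $2h$, so

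$$\omega_1(f,\tau^jh)_G\le\frac{2\bar E}{1-\vartheta}+2\vartheta^j\|f\|_{G'}.$$

Take $\gamma=\log\vartheta/\log\tau$. ■

Under (L), for $F=B$ or a facet of $B$, put

$$I_Ff(x)=\int_Fb(t)\big(f(x-ht)-f(x)\big)\,dt.$$

**Lemma 6** *Assume (L). Let $x\in G$ and $W=\omega_1(f,1/n)_{G'}$. Then*

$$|L_nf(x)-f(x)-I_Bf(x)|\le CW.\tag{12}$$

*If the lattice $\{t_k(x)\}$ meets the hyperplane of a facet $F$, then*

$$\Big|m^{1-d}\sum_{t_k\in F}b(t_k)\big(Uf(k/n)-f(x)\big)-I_Ff(x)\Big|\le CW.\tag{13}$$

*Finally,*

$$\sum_k|\pi_k(y)-\pi_k(y')|\le C/m\qquad\text{whenever }|y-y'|\le1/n.\tag{14}$$

**Proof.** Put $g(t)=f(x-ht)-f(x)$. Then $|g|\le CmW$ near $B$, and $Uf(k/n)-f(x)=g(t_k)+O(W)$ for $t_k\in B$, by (2).

Consider the cubes of side $1/m$ centered at the $t_k$. On those contained in $B$, the function $bg$ oscillates by at most $CW$. Those meeting $\partial B$ have total volume $O(1/m)$. Hence

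$$m^{-d}\sum_kb(t_k)\big(Uf(k/n)-f(x)\big)=I_Bf(x)+O(W).$$

Likewise $m^{-d}V(x)=1+O(1/m)$. Since $|I_Bf(x)|\le CmW$, division gives (12). The same Riemann sum estimate in dimension $d-1$ gives (13).

For (14), there are $O(m^d)$ indices with both $t_k(y)$ and $t_k(y')$ in $B$, and for these the two values of $b$ differ by $O(1/m)$. There are $O(m^{d-1})$ indices with exactly one of the two points in $B$. Since $V\asymp m^d$, (14) follows. ■

## 3 Main Results

The first theorem requires no regularity of the activation function.

**Theorem 7** *Assume (A). For every $s\ge1$,*

$$\|L_nf-f-\mathcal D_nf\|_G\le C\omega_s(f,h)_{G'},\tag{15}$$

*where $C$ depends on $b$ only through $T^*$. In particular, $\|L_nf-f\|_G\le C\Omega_n(f)_{G'}$. Conversely, for every $s\ge3$,*

$$\Omega_n(f)_G\le C\sup_{l\ge n}\|L_lf-f\|_{G'}+CR_n.\tag{16}$$

*Thus in the global setting, for $s\ge3$,*

$$\sup_{l\ge n}\|L_lf-f\|\asymp\sup_{l\ge n}\Omega_l(f).$$

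**Proof.** By (2), the functional $f\mapsto L_nf(x)-f(x)-\mathcal D_nf(x)$ is a measure of norm at most $C$, supported within distance $Ch$ of $x$. By Newton's formula it annihilates the polynomials of degree less than $s$. So (4) gives (15).

Let $\bar E$ be the supremum in (16). Define $n_0=n$ and $n_{j+1}=\lceil n_j^{1/(1-\alpha)}\rceil$. Then

$$h_{n_{j+1}}\le1/n_j\le2h_{n_{j+1}},\qquad h_{n_j}\le h^{(1-\alpha)^{-j}}.$$

With $\gamma$ from Lemma 5, fix $J$ such that $\gamma\big((1-\alpha)^{-J}-1\big)\ge s+1$. Choose $G=G_0\Subset\dots\Subset G_J\Subset G'$. Inequality (10) at the index $n_j$ gives

$$\omega_s(f,h_{n_j})_{G_j}\le C\bar E+C\omega_s(f,h_{n_{j+1}})_{G_{j+1}}+CR_n,\qquad 0\le j<J.$$

Lemma 5 gives $\omega_s(f,h_{n_J})_{G_J}\le C\bar E+Ch^{s+1}\|f\|_{G'}$. Since $J$ does not depend on $n$,

$$\omega_s(f,h)_G\le C\bar E+CR_n+Ch^{s+1}\|f\|_{G'}.$$

In the local setting the last term is at most $CR_n$. In the global setting $|\Delta_u^qf(x)|=|f(x)|$ for $x\in K$ and $|u|>\operatorname{diam}K$. Therefore

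$$\|f\|\le C_qh^{-q}\omega_q(f,h),\qquad q\ge1,\tag{17}$$

and the last term can be absorbed on the left.

This bounds $\omega_s(f,h)_G$ as required. The same bound on $G_1$, together with (15), bounds $\|\mathcal D_nf\|_G$. ■

Up to constants, (15) with $s=1$ gives Theorems 3, 5 and 7 of [5]. With $s=N+1$ and Taylor's formula it gives Theorems 10, 14 and 18 there.

In the corollaries, $f$ is any continuous function, and $O$ and $o$ are understood uniformly on every box. The local Hölder–Zygmund class $\Lambda^\sigma$ consists of the $f$ with $\omega_q(f,\delta)_G=O(\delta^\sigma)$ on every box $G$, for an integer $q>\sigma$. By Marchaud's inequality [14], the choice of $q$ does not matter. The same inequality gives $\omega_1(f,\delta)_G=O(\delta\log\frac1\delta)$ when $\sigma=1$, and $\omega_1(f,\delta)_G=O(\delta)$ when $\sigma>1$.

**Corollary 8** *(to Theorem 7) Assume (A) and let $\sigma>0$.*

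*(i) If $L_nf-f=O(h^\sigma)$, then $f\in\Lambda^\sigma$. For $\sigma<1$ the converse holds.*

*(ii) Suppose that $b$ is even in each variable and nonincreasing in each $|t_j|$, or that (L) holds with $v=0$. Then*

$$\|L_nf-f\|_G\le C\omega_2(f,h)_{G'}+Cn^{-\alpha}\omega_1(f,h)_{G'}.\tag{18}$$

*In this case the converse in (i) holds whenever $\sigma<2$ and $\sigma\le1/(1-\alpha)$.*

**Proof.** For (i), use (16) with $s\ge\max(3,2\sigma)$, and (15) with $s=1$.

For (ii), (2) gives

$$c_{n,e_j}(x)=-\sum_k(t_k)_j\,\pi_k(x)+O(1/m).$$

We claim that the sum is $O(1/m)$. Under (L) it is a normalized Riemann sum for $v_j=0$. In the other case, on each lattice line parallel to $e_j$ a set $\{b>c\}$ is a symmetric interval. The mean of $(t_k)_j$ over the lattice points in that interval has absolute value at most $1/(2m)$. Integrating in $c$ and summing over the lines proves the claim.

Now (15) with $s=2$ gives (18). For $f\in\Lambda^\sigma$, its last term is $O(h^\sigma)$ if $\sigma\le1$, and $O(1/n)$ if $\sigma>1$. ■

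For truncated activations a single index suffices. The reason is that the jumps of $L_nf$ are at most twice the error, and these jumps control all first differences of $f$.

**Theorem 9** *Assume (S) and $s\ge3$. Then*

$$\|L_nf-f\|_G\le C\Omega_n^*(f)_{G'},\qquad \Omega_n^*(f)_G\le C\|L_nf-f\|_{G'}+CR_n.\tag{19}$$

*Thus in the global setting, for every $0<\alpha<1$ and all three operators,*

$$\|L_nf-f\|\asymp\omega_s(f,h)+\|\mathcal A_hf\|+\omega_1(f,1/n).$$

**Proof.** Newton's formula and (4) give

$$\|I_Bf-\mathcal A_hf\|_G\le C\omega_s(f,h)_{G'}.\tag{20}$$

Together with (12), this proves the first inequality. For the second, put $E=\|L_nf-f\|_{G'}$ and $W=\omega_1(f,1/n)_{G'}$.

*Step 1: the jumps.* The function

$$\mathcal N(x)=V(x)\big(L_nf(x)-f(x)\big)=\sum_kb(t_k(x))\big(Uf(k/n)-f(x)\big)$$

is bounded by $Cm^dE$ on $G'$. Let $F=\{t\in B:t_j=\pm T_j\}$, and let $x\in G_3$ satisfy $nx_j\mp mT_j\in\mathbb Z$.

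Move $x$ slightly in the direction $\pm e_j$. The points $t_k\in F$ leave $B$, the other points of $B$ stay in $B$, and no point enters $B$. Since $f$ and $b|_B$ are continuous,

$$\mathcal N(x)-\lim_{\delta\downarrow0}\mathcal N(x\pm\delta e_j)=\sum_{t_k\in F}b(t_k)\big(Uf(k/n)-f(x)\big).$$

By (13), $|I_Ff(x)|\le C(mE+W)$. Every point of $G_2$ is within $1/n$ of such an $x$, and $I_Ff$ changes by at most $CW$ over this distance. Using (12) for $F=B$, we obtain

$$\sum_F\|I_Ff\|_{G_2}\le C(mE+W),\tag{21}$$

where $F$ runs through $B$ and its facets.

*Step 2: first differences at scale $h$.* For polynomials $p$ of degree less than $s$ we claim that

$$\max_{|u|\le1}|p(u)-p(0)|\le C\sum_F\max_{|u|\le1}\Big|\int_Fb(t)\big(p(u-t)-p(u)\big)dt\Big|.\tag{22}$$

Suppose that $p$ has leading homogeneous part $p_l\neq0$ of degree $l\ge1$. The integral over $F$ is a polynomial in $u$ whose part of degree $l-1$ is $-v_F\cdot\nabla p_l$. By (S), these parts cannot all vanish. So both sides of (22) are norms on the finite-dimensional space of polynomials modulo constants, and (22) follows.

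For $x\in G_1$, apply (22) to the polynomial given by (3) for $u\mapsto f(x+hu)$ on $|u|\le T^*+1$. By (21) and (10),

$$\omega_1(f,h)_{G_1}\le C\omega_s(f,h)_{G_2}+C\sum_F\|I_Ff\|_{G_2}\le C(mE+W+R_n).\tag{23}$$

*Step 3: first differences at scale $1/n$.* For $x,x'\in G$ with $|x-x'|\le1/n$,

$$L_nf(x)-L_nf(x')=\sum_k\big(\pi_k(x)-\pi_k(x')\big)\big(Uf(k/n)-f(x)\big).$$

So (14) and (23) give

$$\omega_1(f,1/n)_G\le2E+\frac Cm\,\omega_1(f,h)_{G_1}\le CE+CR_n+\frac Cm\,\omega_1(f,1/n)_{G'}.$$

In the global setting we absorb the last term. In the local setting the inequality holds for every pair of nested boxes. We iterate it along $J$ such pairs, where $J$ is fixed with $m^{-J}\le h^{s/2}$. In both settings,

$$\omega_1(f,1/n)_G\le CE+CR_n.$$

Apply this bound on intermediate boxes. Then (10) bounds $\omega_s(f,h)$ by $C(E+R_n)$, and (12) and (20) do the same for $\mathcal A_hf$. ■

Let $\Sigma=\big(\int t_it_j\,b(t)\,dt\big)_{i,j}$ and $\Delta_b=\sum_{i,j}\Sigma_{ij}\partial_i\partial_j$. Derivatives below are taken in the sense of distributions.

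**Corollary 10** *(to Theorem 9) Assume (S). Then $L_nf-f=o(1/n)$ only for constant $f$. Moreover:*

*(i) Let $v\ne0$. Then $L_nf-f=O(h)$ if and only if $f\in\Lambda^1$ and $v\cdot\nabla f\in L^\infty_{\rm loc}$. The rate $o(h)$ forces $v\cdot\nabla f=0$.*

*(ii) Let $v=0$ and $\alpha<1/2$. Then $L_nf-f=O(1/n)$ if and only if $f\in\Lambda^{1/(1-\alpha)}$.*

*(iii) Let $v=0$ and $\alpha\ge1/2$. Then $L_nf-f=O(h^2)$ if and only if $\Delta_bf\in L^\infty_{\rm loc}$. The rate $o(h^2)$ forces $\Delta_bf=0$.*

**Proof.** Choose $s$ with $h^{s/2}=o(\min(h^2,1/n))$. In distributions, $h^{-1}\mathcal A_hf\to-v\cdot\nabla f$. If $v=0$, then $h^{-2}\mathcal A_hf\to\frac12\Delta_bf$. Also, $\omega_1(f,1/n)_G=o(1/n)$ forces $f$ to be constant on $G$. So all necessity statements follow from (19).

Sufficiency in (ii) is contained in Corollary 8.

In (i), inequality (4) gives

$$I_Bf(x)=f(x-hv)-f(x)+O(\omega_2(f,h)_{G'})=O(h).$$

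Since $\omega_1(f,1/n)_{G'}=O(n^{-1}\log n)=O(h)$, the claim follows from (12).

In (iii), let $Y$ be uniformly distributed on the centered ellipsoid with covariance $\Sigma$, and put $Pf(x)=\mathbb Ef(x-hY)$. A linear change of variables turns $\Delta_b$ into the Laplacian and $P$ into a ball mean. Let $a=\|\Delta_bf\|_{L^\infty(G')}$. The functions

$$y\mapsto\pm f(y)+\frac{a}{2d}\,\langle\Sigma^{-1}(y-x),y-x\rangle$$

become subharmonic under this change, so the sub-mean value inequality gives $\|Pf-f\|_G\le ah^2/2$.

By (7), with $\Phi$ the identity and $s=4$, we get $f\in\Lambda^2$. Then (4) gives $I_Bf=Pf-f+O(\omega_3(f,h)_{G'})=O(h^2)$. Finally $\omega_1(f,1/n)_{G'}=O(1/n)=O(h^2)$, and (12) applies. ■

Without (S), a single index still suffices if the lattice moments of $b$ converge fast enough. Put

$$\delta_n=\max_{|\beta|<s}\ \sup_x\Big|m^{-d}\sum_kt_k^\beta\,b(t_k)-\int t^\beta b(t)\,dt\Big|.$$

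**Theorem 11** *Assume (L), $s\ge3$ and $\delta_n=o(h)$. Then in the global setting*

$$\|L_nf-f\|\asymp\Omega_n(f).\tag{24}$$

*The condition $\delta_n=o(h)$ holds for every $b$ satisfying (L) if $\alpha>1/2$, for products of hat functions if $\alpha>1/3$, and for $b\in C^\infty(\mathbb R^d)$ with any $\alpha$.*

**Proof.** Let $P$ be the operator of Lemma 4. Put $E=\|L_nf-f\|$ and $\Theta=\|Pf-f\|$. By (7), $\omega_s(f,h)\le C\Theta$. In view of (15), it suffices to prove $\Theta\le CE$.

By (8), and by (6) and (17) with $q=1$,

$$\omega_1(f,h)\le CJ^{1/2}\Theta+CJ^{-1/2}h^{-1}\omega_1(f,h).$$

Taking $J=\lceil C_1h^{-2}\rceil$ with $C_1$ large gives $\omega_1(f,h)\le C\Theta/h$.

Fix $x$ and $|u|\le1/n$. Let $p$ be the polynomial of (3) on a cube centered at $x$ whose side is a large fixed multiple of $h$. By (14),

$$|\Delta_u^sL_n(f-p)(x)|\le Cm^{-1}\omega_s(f,h).$$

The function $\tilde p=Up-f(x)$ is a polynomial of degree less than $s$. For $|y-x|\le s/n$, the polynomial $t\mapsto\tilde p(y-ht)$ is bounded by $C\omega_1(f,h)$ on $B$, and hence so are its coefficients. Therefore

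$$L_np(y)=f(x)+\int b(t)\,\tilde p(y-ht)\,dt+O\big(\delta_n\,\omega_1(f,h)\big).$$

The integral is a polynomial in $y$ of degree less than $s$, so $\Delta_u^s$ annihilates it. Altogether,

$$\omega_s(f,1/n)\le2^sE+C\big(m^{-1}+\delta_n/h\big)\Theta.$$

Insert this in (9) and absorb the term containing $\Theta$. This proves (24).

Under (L) we have $\delta_n=O(1/m)$. For the hat function, the Fourier transform of $t^\beta(1-|t|)_+$ is $O(|\xi|^{-2})$. Poisson summation in each variable then gives $\delta_n=O(m^{-2})$ for products of hat functions. For smooth $b$ it gives $\delta_n=O(m^{-q})$ for every $q$. The three stated cases follow. ■

We close with examples that limit possible extensions. In all of them $U$ is the identity.

**Proposition 12**

*(i) The boundedness of $b$ cannot be omitted from (16).*

*(ii) If (L) holds and (S) fails, then a nonconstant linear function is approximated with error $o(1/n)$. Thus, under (L), condition (S) is necessary for (19) to hold for all $s\ge3$.*

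*(iii) For $d=1$, $b(t)=(1-|t|)_+$ and $\alpha<1/3$, the equivalence (24) fails. Thus the supremum in (16) cannot be replaced by the term $l=n$, and the threshold $1/3$ in Theorem 11 cannot be lowered.*

**Proof.** (i) Take $b(t)=|t|^{-d-2}$ on $B\setminus\{0\}$ and $b(0)=1$. Then $\sum_k|nx-k|\,\pi_k(x)\le C$, so the error is $O(\omega_1(f,1/n))$. For $f(x)=|x|^{1/2}$ it is $O(h^\sigma)$ with $\sigma=1/(2-2\alpha)>1/2$. But $f\notin\Lambda^\sigma$, which contradicts (16) for large $s$.

(ii) Choose $\xi\ne0$ orthogonal to all the $v_F$, and let $f(x)=\xi\cdot x$. Extend $(\xi\cdot t)b(t)$ from $B$ to a Lipschitz function $g$ on $\mathbb R^d$. Then

$$L_nf(x)-f(x)=-\frac h{V(x)}\sum_{t_k\in B}g(t_k).$$

The cubes of side $1/m$ centered at the points $t_k\in B$ fill a box $B'$ whose facets are within $1/m$ of those of $B$. The integrals of $g$ over $B$ and over each facet vanish, so $\int_{B'}g=O(m^{-2})$.

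The midpoint rule is exact for affine functions. Hence

$$\Big|m^{-d}\sum_{t_k\in B}g(t_k)-\int_{B'}g\Big|\le2\int_{2B}\ \sup_{|y|\le1/m}|g(t+y)-g(t)-y\cdot\nabla g(t)|\,dt.$$

The right side is $o(1/m)$, by Rademacher's theorem and dominated convergence. So the error is $o(h/m)=o(1/n)$, uniformly in $x$.

(iii) Take $g\in C_c^\infty(\mathbb R)$ with $g(x)=x$ on $[-1,1]$, and put $f_n=L_ng$. These functions are continuous and supported in a fixed interval. By symmetry, $|f_n-g|\le Ch^2$ at the nodes $k/n$. Hence

$$\|L_nf_n-f_n\|=\|L_n(f_n-g)\|\le Ch^2.$$

On $[0,s/n]$ the function $f_n(x)-x$ vanishes at the nodes. For infinitely many $n$ we have $m=M+\theta$ with $M\in\mathbb N$ and $\frac15\le\theta\le\frac13$. For these $n$ and $u=\frac15$,

$$\sum_k(k-u)(m-|k-u|)_+=u\big(M-(2M+1)\theta+u\big)\ge cm,$$

while $\sum_k(m-|k-u|)_+\le Cm^2$. So $f_n(u/n)-u/n\ge c/(nm)$.

By (5), $\Omega_n(f_n)\ge\omega_s(f_n,1/n)\ge c/(nm)$. Thus

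$$\Omega_n(f_n)\ge c\,n^{1-3\alpha}\,\|L_nf_n-f_n\|$$

with $\Omega_n(f_n)>0$, and (24) fails. ■
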